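# Shared Function Spaces for Conditional Mean Operators under Marginal Shift: sharp bounds on the dictionary size

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task estimators of conditional mean operators (CMOs) represent many joint distributions with one input dictionary and one output dictionary. They assume that related tasks have their singular functions in common spaces of small dimension. However, singular functions depend on the marginals, and the cost of this dependence has not been quantified.

In this work, we ask how large the dictionaries must be when the tasks differ *only* through their marginals. We show that $K$ tasks of rank $r$ with the same conditional law can require $rK$ output functions for an exact representation. We then determine the size needed for a squared Hilbert–Schmidt error $\varepsilon$ in models with $r+1$ latent classes. For tasks with the same conditional law, it is of order $\log^r(1/\varepsilon)$ if the classes are balanced, and $\varepsilon^{-1}\log^{2r-2}(1/\varepsilon)$ otherwise. If both marginals are reweighted, it is of order $\varepsilon^{-1}\log^{2r}K$ for balanced classes. Otherwise it is exactly $\lceil(r-\varepsilon)K\rceil$, as for unrelated tasks. Under a rank assumption alone, the exponent of $1/\varepsilon$ grows with $r$. A task-specific normalization of the dictionaries represents all these families exactly with $r+1$ functions.

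## 1 Introduction

Data on a pair $(X,Y)$ are often collected from several populations that obey the same mechanism. A diagnostic test is used in hospitals with different prevalences, or a Markov chain is started from different initial laws. The mechanism can be described by the conditional mean operator
$$[\mathsf E_{Y\mid X}f](x)=\mathbb E[f(Y)\mid X=x],$$
which yields conditional moments, probabilities and quantiles (Kostic et al., 2024).

Chemlal et al. (2026) recently proposed MTL-CMO, which learns many such operators from two shared dictionaries and one matrix per task, and T-CMO, which transfers the dictionaries to a new task. Each task has its own marginals. Their assumption (A2) places the leading singular functions of all tasks in two common spaces of dimension $d$.

One would expect (A2) to hold when all tasks have the same conditional law. On the input side it does. The right singular functions, however, span the range of the adjoint $g\mapsto\mathbb E[g(X)\mid Y]$, and by Bayes' rule the adjoint changes with the law of $X$. This raises the question we study: *how many shared functions are needed to represent tasks that differ only through their marginals?*

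**Contributions.** **(1)** We show that (A2) can force $d\ge rK$ for $K$ tasks with identical conditional laws and arbitrarily close marginals. **(2)** For latent class models, we prove matching upper and lower bounds on the dictionary size in four regimes. **(3)** We show that low rank alone is much more expensive than a small number of latent classes. **(4)** We give a change of parametrization that removes the approximation error in all these cases.

**Paper organization.** Section 2 gives the background. Section 3 states the results, and Section 4 applies them. Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Background on CMO: definition, dictionaries and marginal shift

**Conditional mean operator.** Task $k\in[K]$ is a law $\rho_k$ on $\mathcal X\times\mathcal Y$ with marginals $\mu_k,\nu_k$ and square-integrable density $p_k=d\rho_k/d(\mu_k\otimes\nu_k)$. Its CMO is the contraction $L^2(\nu_k)\to L^2(\mu_k)$ with kernel $p_k$. The deflated operator has kernel $p_k-1$, and we call its rank the rank of the task.

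**Shared dictionaries.** Dictionaries of size $d$ are two lists $\Phi,\Psi$ of $d$ bounded measurable functions on $\mathcal X$ and $\mathcal Y$. Put $U=\operatorname{span}(1,\Phi)$ and $V=\operatorname{span}(1,\Psi)$. The error of the best task-specific matrix is
$$\eta_k^2=\min_{q\in U\otimes V}\|p_k-q\|^2_{L^2(\mu_k\otimes\nu_k)}.$$
This is the population error of T-CMO, and it is a lower bound on the Hilbert–Schmidt risk of MTL-CMO (Chemlal et al., 2026, Proposition 1).

**Marginal shift.** Given a base law $\rho$ and positive functions $a_k,b_k$, consider the probability laws
$$\rho_k(dx,dy)=a_k(x)\,b_k(y)\,\rho(dx,dy).\tag{1}$$
They have the same odds ratios as $\rho$. This model is known as factorizable joint shift (He et al., 2022; Tasche, 2022). If $b_k=1$, the tasks have the same conditional law of $Y$ given $X$, which is covariate shift.

## 3 Dictionary size under marginal shift

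### 3.1 Tasks that differ only through their marginals

**Model & assumptions.** Fix $r\ge1$. The base law has $r+1$ latent classes:
$$\rho=\sum_{i=0}^r\omega_i\,F_i\otimes G_i,$$
where $\omega_i>0$ and $F_i,G_i$ are probability measures. Each task (1) is again a mixture of $r+1$ product laws, so its rank is at most $r$. Its class weights are
$$w_{k,i}=\omega_i\int a_k\,dF_i\int b_k\,dG_i.$$
We consider two optional assumptions.

**(C) Covariate shift.** For all $k$, $b_k=1$.

**(B) Balanced classes.** For all $k$ and $i$, $w_{k,i}\ge\tau$, where $\tau\in(0,\frac1{r+1})$ is fixed.

For a given set of assumptions, $d(K,\varepsilon)$ denotes the least $d$ such that *every* family of $K$ tasks satisfying them admits dictionaries of size $d$ with
$$\frac1K\sum_{k=1}^K\eta_k^2\le\varepsilon.$$
Subscripts indicate the assumptions in force. Listing all singular functions gives $d(K,0)\le rK$. Even under both assumptions, this cannot be improved.

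**Proposition 1.** *For every $K$, there are $K$ tasks satisfying (C) and (B) for which $\eta_1=\dots=\eta_K=0$ requires $d\ge rK$. The density ratios between their marginals can be made uniformly as close to $1$ as desired.*

**Related work.** In one-sided multi-task regression, covariate shift leaves the regression functions unchanged, so it does not affect the dimension of the shared representation (Maurer et al., 2016; Zhang et al., 2024). The cost studied here comes from sharing an output space as well. It is a width problem in which both the target functions and the norms depend on the task. Appendix A describes the connections with approximation theory and approximate rank.

### 3.2 Approximation guarantees

We write $\asymp$ for equality up to factors that depend only on $r$ and $\tau$.

**Theorem 1.** *There are $\varepsilon_0>0$ and $\kappa\ge1$, depending only on $r$ and $\tau$, such that for $0<\varepsilon\le\varepsilon_0$ and $K\ge\varepsilon^{-\kappa}$:*

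| | *balanced classes* | *arbitrary class weights* |
|---|---|---|
| *same conditional law* | (i) $d_{\rm C,B}\asymp\log^r(1/\varepsilon)$ | (ii) $d_{\rm C}\asymp\varepsilon^{-1}\log^{2r-2}(1/\varepsilon)$ |
| *same odds ratios* | (iii) $d_{\rm B}\asymp\varepsilon^{-1}\log^{2r}K$ | (iv) $d=\lceil(r-\varepsilon)K\rceil$ |

*Identity (iv) holds for all $K\ge1$ and $0\le\varepsilon\le r$. In (i) and (ii), the upper bounds hold for all $K$ and for each task separately, with dictionaries that do not depend on the weights $a_k$. More precisely, the upper bound in (i) is $C_r(\log(1/\tau)\log(1/\varepsilon))^r$.*

The singular functions are linear combinations of class posteriors, and a posterior is an average of indicators of orthants in the space of likelihood ratios. Under (C), each posterior is approximated against one fixed measure, so $K$ does not appear. When both marginals move, each task has its own measure, which costs a power of $\log K$. If classes may also be rare, sharing brings no saving in the worst case: the value in (iv) suffices for any $K$ unrelated tasks of rank $r$ with bounded singular functions.

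Chemlal et al. assume low rank rather than latent classes. Let $d_{\rm rank}(K,\varepsilon)$ be defined as above for tasks $\rho_k=\mu_k(dx)W_x(dy)$. Here the $\mu_k$ are arbitrary, and the measures $W_x$ of the common Markov kernel span a space of dimension at most $r+1$.

**Theorem 2.** *Let $s\ge2$ be an integer with $s(s+1)/2\le r$. For $\varepsilon$ small enough and $K\ge\varepsilon^{-s}$,*
$$c_r\,\varepsilon^{-(s-1)}\le d_{\rm rank}(K,\varepsilon)\le C_r\,\varepsilon^{-r}.$$
*The upper bound holds for all $r\geq1$ and all $K$. In the lower bound, each task has two input states, both with probability at least $c_r\varepsilon^2$.*

The size is thus bounded independently of $K$, but for $r\ge3$ its exponent is at least $\sqrt{2r}-5/2$. By comparison, latent classes with weights at least $c\varepsilon^2$ need only $O(\log^{2r}(1/\varepsilon))$ functions, by Theorem 1(i).

### 3.3 Task-normalized dictionaries

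These costs come from the linear dependence of the model on the dictionaries. Two vectors per task remove them.

**Proposition 2.** *For every family in Theorems 1 and 2, there are bounded maps $\Phi,\Psi$ with values in $\mathbb R^{r+1}$ and vectors $\alpha_k,\beta_k$ such that, $\mu_k\otimes\nu_k$-almost everywhere,*
$$p_k(x,y)=\frac{\Phi(x)^\top\Psi(y)}{(\beta_k^\top\Phi(x))\,(\alpha_k^\top\Psi(y))}.$$

This is the posterior correction of Saerens et al. (2002) and Tasche (2022), applied to both variables. Theorems 1 and 2 measure the cost of omitting it.

## 4 Applications

**Irreducible risk of MTL-CMO.** The statistical bound of Chemlal et al. controls the risk in excess of an approximation term $\mathcal A_K$. Our lower bounds apply to $\mathcal A_K$ for every architecture and every sample size. For example, take two classes, a single conditional law and sufficiently many tasks. The best error achievable with $d$ functions is then of order $1/d$ in the worst case, although every task has rank one.

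**Uncertainty quantification.** Let $q$ be the best kernel for task $k$, and let $B\subset\mathcal Y$ be an event. By Cauchy–Schwarz, $\int_Bq(x,y)\,\nu_k(dy)$ approximates $\mathbb P(Y\in B\mid X=x)$ with mean squared error at most $\eta_k^2\nu_k(B)$. The dictionaries of Theorem 1(ii) give $\eta_k^2\le\varepsilon$ for every new input reweighting, with no bound on density ratios.

**Dynamical systems.** Transitions of one Markov chain from different initial laws form a covariate shift family. Theorem 2 applies if the transition kernel has finite rank, and Theorem 1 applies if transitions pass through $r+1$ hidden states.

## 5 Conclusion

We determined how many shared functions are needed for latent class tasks that differ only through their marginals. Depending on the shift, the answer ranges from polylogarithmic in the accuracy to linear in the number of tasks. The lower bounds in (ii)–(iv) use extreme likelihood ratios. For (ii), very rare classes are necessary, by the upper bound in (i).

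Two questions remain open. Theorem 2 does not determine the exponent for general low-rank kernels. We also have no statistical analysis of the normalized parametrization of Proposition 2.

## A Detailed related work

**Conditional mean operators.** For one joint law, the best dictionaries consist of leading singular functions (Breiman and Friedman, 1985; Huang et al., 2019; Kostic et al., 2024). For several laws, Chemlal et al. (2026) assume a shared dimension and bound the estimation error. We are not aware of earlier bounds on this dimension under marginal shift, beyond listing the singular functions of every task.

**Widths and range searching.** The order in Theorem 1(ii) is the classical one for approximating orthant indicators under Lebesgue measure (see Dũng et al., 2018). Our problem has arbitrary class distributions, smooth posteriors and unbounded task-dependent weights. We handle these by combining the Gumbel-max identity (Yellott, 1977) with a range tree (Bentley, 1979) that approximates orthants *from inside*. The upper bound of Theorem 2 uses simplicial partitions (Matoušek, 1992) in the same way.

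**Approximate rank.** Orthants on an $N^r$ grid have factorization norm of order $\log^rN$ (Matoušek et al., 2014), and random projection turns such factorizations into low-rank approximations (Lee and Shraibman, 2009). Alon et al. (2013) proved an $\Omega(\log^2N)$ lower bound for entrywise approximation of the greater-than matrix. Entrywise bounds do not imply the mean-square bounds needed in Theorem 1(iii). Our hard marginals there are built from a Hilbert matrix, an idea used for discrepancy by Srinivasan and Yehudayoff (2023). We mix them with the uniform law to obtain the sharp factor $1/\varepsilon$.

## B Approximation guarantees

**Setting.** Constants $c,C>0$ depend only on $r$, and on $\tau$ where (B) is assumed. Let $\lambda=\sum_iG_i$ and $g_i=dG_i/d\lambda$, with versions such that $g_i\ge0$ and $\sum_ig_i=1$. Put $c_{k,i}=\omega_i\int a_k\,dF_i$. In task $k$, the posterior of class $i$ given $Y=y$ is
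$$v_{k,i}(y)=\frac{c_{k,i}\,g_i(y)}{\sum_jc_{k,j}\,g_j(y)}.$$
Let $u_{k,i}(x)$ be the posterior given $X=x$. Then $p_k=\sum_iu_{k,i}\otimes v_{k,i}/w_{k,i}$. Define
$$e_k(V)=\sum_{i=0}^r\frac{\operatorname{dist}^2_{L^2(\nu_k)}(v_{k,i},V)}{w_{k,i}},$$
and define $e'_k(U)$ in the same way from $u_{k,i}$ and $\mu_k$.

Under (C), the $u_{k,i}$ do not depend on $k$ and sum to one. Hence $r$ input functions give $e'_k(U)=0$. Moreover,
$$c_{k,i}=w_{k,i},\qquad v_{k,i}\,\nu_k=w_{k,i}\,G_i.\tag{2}$$

**Conventions for lower bounds.** We say that the classes are *observed* if $\mathcal X=\{0,\dots,r\}$ and $F_i$ is the point mass at $i$. Covariate shift then realizes any positive class weights. If $\mathcal Y$ is finite and $\lambda$ charges every point, then (1) realizes any positive $c_{k,i}$ together with any positive law $\nu_k$: take $a_k(i)=c_{k,i}/\omega_i$ and $b_k=\nu_k/\sum_jc_{k,j}G_j$.

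A family of $K_0\le K$ tasks can be extended to $K$ tasks by using each at least $\lfloor K/K_0\rfloor$ times. This reduces the average error by at most a factor of two.

### B.1 Three lemmas

**Lemma 1.** *We have $\eta_k^2\le e_k(V)+e'_k(U)$. If the classes are observed, then $\eta_k^2\ge e_k(V)$.*

*Proof.* Let $P,Q$ be the orthogonal projections onto $U,V$, and drop the index $k$. Then
$$\|(I\otimes(I-Q))p\|^2\le\eta^2\le\|(I\otimes(I-Q))p\|^2+\|((I-P)\otimes I)p\|^2.$$
By Jensen's inequality and $\int u_i\,d\mu=w_i$,
$$\|(I\otimes(I-Q))p\|^2=\int\Big\|\sum_iu_i(x)\frac{(I-Q)v_i}{w_i}\Big\|^2\mu(dx)\le e(V).$$
Equality holds when the $u_i$ are indicators. The input side is symmetric. ∎

For each $i$, call $(g_j/g_i)_{j\ne i}\in\mathbb R^r$ the *$i$-th ratio vector*. It is defined on $\{g_i>0\}$, and we identify subsets of $\mathbb R^r$ with their preimages in this set. An *orthant* is a set $O_t=\prod_j(-\infty,t_j)$.

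**Lemma 2.** *For each $k$ and $i$, there is a random $t\in\mathbb R^r$ such that $v_{k,i}=\mathbb E\,1_{O_t}$.*

*Proof.* Take independent standard exponential variables $E_0,\dots,E_r$, and set $t_j=c_{k,i}E_j/(c_{k,j}E_i)$. If $g_i(y)=0$, both sides vanish. Otherwise,
$$\mathbb P(y\in O_t)=\mathbb E\exp\Big(-E_i\sum_{j\ne i}\frac{c_{k,j}g_j(y)}{c_{k,i}g_i(y)}\Big)=v_{k,i}(y).\qquad∎$$

**Lemma 3.** *Let $G$ be a measure on $\mathbb R^r$ of mass at most one, let $0<\delta\le1/2$, and put $L=1+\lceil\log_2(r/\delta)\rceil$. There are two finite families of Borel sets with the following property: every orthant $O$ contains a disjoint union $O'$ of members of the family with $G(O\setminus O')\le\delta$. In addition:*

*(a) in the first family, each point belongs to at most $L^r$ members, and each $O'$ uses at most $L^r$ members;*

*(b) the second family has at most $rL^{2r-2}/\delta$ members.*

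*Proof.* *Step 1 (quantiles).* Let $m$ be a measure on $\mathbb R$ of mass $M$, and let $\gamma>0$. For integers $1\le l<M/\gamma$, put $s_l=\inf\{s:m(-\infty,s]\ge l\gamma\}$ and $H_l=(-\infty,s_l]$. Put $H_0=\emptyset$. Then
$$m(-\infty,s_l)\le l\gamma\le m(H_l).$$
Hence every open half-line $(-\infty,t)$ has mass at most $\gamma$ outside the largest $H_l$ it contains.

*Step 2 (dyadic blocks).* Apply Step 1 to each marginal of $G$ with $\gamma=\delta/r$. Group the intervals $H_l\setminus H_{l-1}$ into aligned blocks of $1,2,4,\dots$ consecutive intervals. Each point belongs to at most $L$ blocks. By the binary expansion of $l$, each $H_l$ is a disjoint union of at most $L$ blocks. Products of blocks over all $r$ coordinates give (a).

*Step 3 (last coordinate).* Let $B$ range over products of blocks in the first $r-1$ coordinates. Then $\sum_BG(B\times\mathbb R)\le L^{r-1}$. Apply Step 1 to each measure $G(B\times\cdot)$ with $\gamma=\delta/(rL^{r-1})$, and keep the resulting sets $B\times H_l$. There are at most $L^{r-1}/\gamma$ of them.

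An orthant loses mass at most $(r-1)\delta/r$ when its first $r-1$ coordinates are rounded down. It then splits into at most $L^{r-1}$ columns, each of which loses at most $\gamma$. This gives (b). ∎

### B.2 Proof of Propositions 1 and 2

*Proof of Proposition 1.* Take observed classes, and let $\sigma$ be uniform on $[-1,1]^r$. Put
$$G_0=\Big(1+\frac1r\sum_jy_j\Big)\sigma,\qquad G_j=\Big(1-\frac{y_j}r\Big)\sigma\quad(j\ge1).\tag{3}$$
For $h\in[-1,1]^r$, choose the class weights
$$w_{h,0}=\frac{1-r\beta\sum_jh_j}{r+1},\qquad w_{h,j}=w_{h,0}+r\beta h_j.\tag{4}$$
Here $0<\beta\le1/(2r)$ is small enough that all weights are at least $\tau$. Then $\nu_h=(1-\beta h\cdot y)\sigma$. The posteriors span the functions $\ell(y)/(1-\beta h\cdot y)$ with $\ell$ affine. Modulo constants, this space has dimension $r$.

Take distinct nonzero $h_1,\dots,h_K$, and suppose that $\sum_k\ell_k(y)/(1-\beta h_k\cdot y)$ is constant almost everywhere. This is an identity of rational functions. The polar hyperplanes are distinct, so each $\ell_k$ vanishes on its own hyperplane, and each term is constant. The $K$ spaces are therefore independent modulo constants.

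By Lemma 1, zero error requires $\dim V\ge1+rK$. The density ratios between marginals tend uniformly to $1$ as $\beta\to0$. ∎

*Proof of Proposition 2.* In the latent class model, let $\lambda'=\sum_iF_i$, $\Phi_i=\omega_i\,dF_i/d\lambda'$ and $\Psi_i=g_i$. Put $\alpha_k=\int a_k\Phi\,d\lambda'$ and $\beta_k=\int b_k\Psi\,d\lambda$. Then
$$\rho_k=a_kb_k\,\Phi^\top\Psi\,(\lambda'\otimes\lambda),\qquad \mu_k=a_k(\beta_k^\top\Phi)\lambda',\qquad \nu_k=b_k(\alpha_k^\top\Psi)\lambda.$$
Dividing gives the formula. The low-rank case is equation (8) below, with $\beta_k=(1,\dots,1)$. ∎

### B.3 Proof of Theorem 1: upper bounds

*Proof of (i).* Partition $\mathcal Y$ according to the integers $m_0,\dots,m_r$ such that $2^{-m_j-1}<g_j+\tau\le2^{-m_j}$. Each $m_j$ takes $O(\log(1/\tau))$ values. At every point some $g_j$ is at least $1/(r+1)$, and the corresponding $m_j$ takes $O_r(1)$ values. Hence there are $O_r(\log^r(1/\tau))$ cells.

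Fix a task and a cell. Put $D=\sum_jw_{k,j}g_j$ and $S=\sum_jw_{k,j}2^{-m_j}$. Then $D\ge\tau$ and $S/2<D+\tau\le S$, so $S/4<D\le S$. On this cell define
$$f_i=\frac{w_{k,i}g_i}S\sum_{l<m}(1-D/S)^l=v_{k,i}\big(1-(1-D/S)^m\big).$$
This is a polynomial of degree at most $m$ in $g_1,\dots,g_r$, and $|v_{k,i}-f_i|\le(3/4)^mv_{k,i}$.

Let $V$ consist of all piecewise polynomials of this degree. Since $\int v_{k,i}^2\,d\nu_k\le w_{k,i}$, we get $e_k(V)\le(r+1)(3/4)^{2m}$. Take $m=O_r(\log(1/\varepsilon))$ and apply Lemma 1. ∎

*Proof of (ii).* Let $\delta=\varepsilon/(r+1)$. For each $i$, apply Lemma 3(b) to the law of the $i$-th ratio vector under $G_i$. Let $\Psi$ list the indicators of all resulting sets. Its size is $O(\varepsilon^{-1}\log^{2r-2}(1/\varepsilon))$.

With $t$ as in Lemma 2, the function $f=\mathbb E\,1_{O'_t}$ belongs to $V$. It satisfies $0\le f\le v_{k,i}$ and $\int(v_{k,i}-f)\,dG_i\le\delta$. By (2),
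$$\frac1{w_{k,i}}\int(v_{k,i}-f)^2d\nu_k\le\frac1{w_{k,i}}\int(v_{k,i}-f)\,v_{k,i}\,d\nu_k=\int(v_{k,i}-f)\,dG_i\le\delta.\tag{5}$$
Sum over $i$ and apply Lemma 1. ∎

*Proof of (iii).* *Step 1 (a sparse representation).* Let $\delta=\tau\varepsilon/(4(r+1))$ and $\bar\nu=K^{-1}\sum_k\nu_k$. Fix $i$. Apply Lemma 3(a), with accuracy $\delta/K$, to the image of $\bar\nu$ restricted to $\{g_i>0\}$ under the $i$-th ratio vector. Then $L=O(\log(K/\varepsilon))$.

Since $\nu_k\le K\bar\nu$, Lemma 2 gives functions $f_k=\sum_Bz_{k,B}1_B$ with
$$\int(v_{k,i}-f_k)^2d\nu_k\le\delta.$$
Here $z_{k,B}$ is the probability that $O'_t$ uses $B$. Thus $\sum_Bz_{k,B}^2\le\sum_Bz_{k,B}\le L^r$.

*Step 2 (random projection).* Draw independent uniform signs $\xi_{l,B}$ for $l\le m$. Put
$$\psi_l=\sum_B\xi_{l,B}1_B,\qquad\hat f_k=\frac1m\sum_l\Big(\sum_B\xi_{l,B}z_{k,B}\Big)\psi_l.$$
For each $y$, the variable $\hat f_k(y)$ has mean $f_k(y)$ and variance at most
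$$\frac2m\Big(\sum_Bz_{k,B}^2\Big)\Big(\sum_B1_B(y)\Big)\le\frac{2L^{2r}}m.$$
For $m=\lceil2L^{2r}/\delta\rceil$, some choice of signs therefore gives $K^{-1}\sum_k\int(v_{k,i}-\hat f_k)^2d\nu_k\le2\delta$.

*Step 3 (conclusion).* Collect the $\psi_l$ over all $i$. By (B), the average of $e_k(V)$ is at most $2(r+1)\delta/\tau=\varepsilon/2$. Repeat on the input side and apply Lemma 1. The size is $O(\varepsilon^{-1}\log^{2r}(K/\varepsilon))$, and $K\ge1/\varepsilon$. ∎

*Proof of (iv).* The deflated operators have at most $rK$ singular triples in total. Their singular functions are bounded, being combinations of posteriors. Include $d$ of these triples in the dictionaries, or all of them if there are fewer. Each omitted triple costs at most $1$, so $\sum_k\eta_k^2\le rK-d$ for $d\le rK$. ∎

### B.4 Proof of Theorem 1: lower bounds

All constructions have observed classes, so by Lemma 1 it suffices to bound $e_k(V)$ from below when $\dim V\le d+1$.

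*Proof of (i).* *Step 1 (tasks).* Let $\Lambda=\{(2l-N-1)/N:l\in[N]\}$. Use (3) and (4) with $\sigma$ uniform on $\Lambda^r$, and take one task for each $h\in\Lambda^r$. Put $f_h(y)=1/(1-\beta h\cdot y)$. Then $\sum_iv_{h,i}/w_{h,i}=(r+1)f_h$. Convexity of the squared distance, (B) and $\nu_h\ge\sigma/2$ give
$$e_h(V)\ge\tau\operatorname{dist}^2_{L^2(\sigma)}(f_h,V).$$

*Step 2 (smallest eigenvalue).* The matrix $\mathbf F=(f_h(y))_{h,y}$ has the expansion
$$f_h(y)=\sum_{\alpha\in\mathbb N_0^r}\frac{|\alpha|!}{\alpha!}\beta^{|\alpha|}h^\alpha y^\alpha,$$
in which every term is positive semidefinite. Keeping only $\alpha\in\{0,\dots,N-1\}^r$ gives $\mathbf F\succeq\beta^{rN}(\mathbf Z\mathbf Z^\top)^{\otimes r}$, where $\mathbf Z$ is the Vandermonde matrix of $\Lambda$.

The columns of $\mathbf Z^{-1}$ are the coefficient vectors of the Lagrange polynomials. Summing their $\ell^1$ norms,
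$$\|\mathbf Z^{-1}\|_{\rm op}\le\sum_{l=1}^N\frac{2^{N-1}}{(2/N)^{N-1}(l-1)!\,(N-l)!}=\frac{(2N)^{N-1}}{(N-1)!}\le(2e)^N.$$
Thus $\lambda_{\min}(\mathbf F)\ge e^{-CN}$.

*Step 3 (conclusion).* If $d+1<N^r$, the Eckart–Young theorem shows that the average error is at least $\tau N^{-2r}\lambda_{\min}(\mathbf F)^2\ge e^{-C'N}$. This exceeds $2\varepsilon$ for $N=\lfloor c\log(1/\varepsilon)\rfloor$. Hence $d+1\ge N^r$. ∎

The next two proofs use the $N\times N$ matrix $\mathbf T$ with entries $1\{y\le t\}$. Its singular values are the classical ones, $s_l=1/\big(2\sin\frac{(2l-1)\pi}{4N+2}\big)$ for $l\in[N]$. In particular,
$$\frac N{\pi l}\le s_l\le\frac{2N}l.\tag{6}$$

*Proof of (ii).* *Step 1 (tasks).* Let $\mathcal Y=[N]^r\cup\{*\}$ and $R>1$. Let $G_0$ be uniform on the grid. For $j\ge1$, let $G_j(y)=N^{-r}R^{2y_j-2N}$ on the grid, with the remaining mass at $*$. For $t\in[N]^r$, choose weights with $w_{t,j}/w_{t,0}=R^{2N-2t_j-1}$. On the grid,
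$$v_{t,0}(y)=\frac1{1+\sum_jR^{2(y_j-t_j)-1}},\qquad\big|v_{t,0}(y)-\mathbf T^{\otimes r}(t,y)\big|\le\frac rR.\tag{7}$$
Take $R=r/\sqrt\varepsilon$. Since $\nu_t\ge w_{t,0}G_0$, we have $e_t(V)\ge\operatorname{dist}^2_{L^2(G_0)}(v_{t,0},V)$. Therefore
$$\Big(N^{-r}\sum_te_t(V)\Big)^{1/2}\ge\min_{\operatorname{rank}\mathbf A\le d+1}N^{-r}\|\mathbf T^{\otimes r}-\mathbf A\|_{\rm F}-\sqrt\varepsilon.$$

*Step 2 (counting singular values).* Let $M$ be the number of $l\in[N]^r$ with $l_1\cdots l_r\le N$. Summing first over $l_1,\dots,l_{r-1}\le N^{1/r}$ gives
$$M\ge\frac N2\Big(\frac{\log N}r\Big)^{r-1}.$$
By (6), the matrix $N^{-r}\mathbf T^{\otimes r}$ has at least $M$ singular values of size at least $\pi^{-r}/N$. If $d+1\le M/2$, the square of the minimum above is thus at least $cN^{-1}\log^{r-1}N$.

*Step 3 (conclusion).* Choose $N=\lfloor c'\varepsilon^{-1}\log^{r-1}(1/\varepsilon)\rfloor$ with $c'$ so small that this quantity is at least $8\varepsilon$. The average error then exceeds $2\varepsilon$. Hence $d+1>M/2\ge c\,\varepsilon^{-1}\log^{2r-2}(1/\varepsilon)$. The construction uses $N^r\le\varepsilon^{-2r}$ tasks. ∎

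*Proof of (iii).* *Step 1 (a Hilbert matrix).* Let $N=\lfloor K^{1/r}\rfloor$ and $\mathbf H(t,y)=1/(t-y+\frac12)$ for $t,y\in[N]$. Since
$$\frac1{n+1/2}=-i\pi\int_0^1e^{i\pi x}e^{2\pi inx}\,dx,$$
$\mathbf H$ is a Toeplitz matrix whose symbol has modulus $\pi$. So $\|\mathbf H\|_{\rm op}\le\pi$. Harmonic sums show that each row of $|\mathbf H|$ sums to at most $C\log N$, and that $\langle\mathbf H,\mathbf T\rangle\ge cN\log N$.

*Step 2 (tasks).* Let $\mathcal Y=[N]^r\cup\{*_0,\dots,*_r\}$. On the grid, take half of each measure $G_i$ from the proof of (ii). Put the remaining mass of $G_i$ at $*_i$. For task $t$, set $c_{t,0}=1$ and $c_{t,j}=R^{2N-2t_j-1}$, with $R=r/\sqrt\varepsilon$. Then (7) holds again.

Let $\nu_t$ give mass $\tau$ to each $*_i$. Since $v_{t,i}(*_i)=1$, this ensures (B). Split the remaining mass $1-(r+1)\tau$ equally between the uniform law on the grid and the law proportional to $|\mathbf H^{\otimes r}(t,\cdot)|$.

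Suppose the average error of these $N^r$ tasks is at most $2\varepsilon$. Let the rows of $\mathbf A$ be the best approximations of the $v_{t,0}$ in $V$, restricted to the grid. Put $\mathbf E=\mathbf A-\mathbf T^{\otimes r}$. Then $\operatorname{rank}\mathbf A\le d+1$. By (7) and $w_{t,0}\le1$, the two parts of $\nu_t$ give
$$\|\mathbf E\|_{\rm F}^2\le C\varepsilon N^{2r},\qquad\sum_{t,y}|\mathbf H^{\otimes r}(t,y)|\,\mathbf E(t,y)^2\le C\varepsilon N^r\log^rN.$$

*Step 3 (two bounds on the nuclear norm).* By the second estimate and Cauchy–Schwarz,
$$|\langle\mathbf H^{\otimes r},\mathbf E\rangle|\le C\sqrt\varepsilon\,N^r\log^rN.$$
For small $\varepsilon$, it follows that
$$\|\mathbf A\|_*\ge\pi^{-r}\langle\mathbf H^{\otimes r},\mathbf A\rangle\ge cN^r\log^rN.$$
On the other hand, the sum of the $d+1$ largest singular values is a norm. The $d+1$ largest singular values of $\mathbf T^{\otimes r}$ are products of values $s_l$ with $l\le d+1$. Hence (6) and the first estimate give
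$$\|\mathbf A\|_*\le(2N)^r\big(1+\log(d+1)\big)^r+CN^r\sqrt{(d+1)\varepsilon}.$$

*Step 4 (conclusion).* Comparing the two bounds, either $d+1\ge N^{c'}/e$ or $d+1\ge c\,\varepsilon^{-1}\log^{2r}N$. For $\kappa$ large enough, $K\ge\varepsilon^{-\kappa}$ implies $N^{c'/2}\ge1/\varepsilon$. The first alternative then implies the second, with a smaller constant. ∎

*Proof of (iv).* *Step 1 (tasks).* Let $\mathcal Y=\{*\}\cup([r]\times[K])$. Say that $(j,l)$ has level $l$ and that $*$ has level $0$. Fix $\gamma,\theta\in(0,1)$ and put $R=\gamma^{-2}$.

Let $G_0$ be uniform on $\mathcal Y$. For $j\ge1$, let $G_j$ be supported on $\{j\}\times[K]$, with $G_j(j,l)\propto R^{2l}$. Choose the $c_{k,i}$ so that
$$v_{k,j}(j,l)=\frac1{1+R^{2(k-l)-1}}\qquad(j\ge1).$$
The function $v_{k,j}$ vanishes elsewhere. Let $\nu_k$ be proportional to the weights $m_k$ that equal $1$ at levels below $k$, $\gamma$ at level $k$, and $\gamma\theta$ at levels above $k$. Then
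$$\sum_yv_{k,j}(y)\,m_k(y)\le\gamma(1+K\theta+K\gamma).$$

*Step 2 (passing to the limit).* Let $d=d(K,\varepsilon)$. For each $\gamma$, there are functions $f_{k,j}$ in a space of dimension at most $d+1$ containing the constants, such that
$$\sum_{k\in[K]}\sum_{j\in[r]}\sum_y\frac{m_k(y)}\gamma\big(f_{k,j}(y)-v_{k,j}(y)\big)^2\le K\varepsilon(1+K\theta+K\gamma).$$
Keep $\theta$ fixed and let $\gamma\to0$. All weights $m_k/\gamma$ are at least $\theta$, so the $f_{k,j}$ stay bounded and converge along a subsequence. The limits $\bar f_{k,j}$, together with the constants, still span a space of dimension at most $d+1$.

At levels below $k$, the weights diverge and $v_{k,j}\to0$. Hence $\bar f_{k,j}$ vanishes there. At level $k$, the matrices $\mathbf B_k=(\bar f_{k,j}(j',k))_{j,j'}$ satisfy
$$\sum_k\|\mathbf B_k-\mathbf I\|_{\rm F}^2\le K\varepsilon(1+K\theta).$$

*Step 3 (conclusion).* The constant function and the $\bar f_{k,j}$ form a block triangular matrix with diagonal blocks $1,\mathbf B_1,\dots,\mathbf B_K$. By Eckart–Young, $\operatorname{rank}\mathbf B_k\ge r-\|\mathbf B_k-\mathbf I\|_{\rm F}^2$. Thus
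$$d\ge\sum_k\operatorname{rank}\mathbf B_k\ge rK-K\varepsilon(1+K\theta).$$
Let $\theta\to0$. ∎

### B.5 Proof of Theorem 2

We use the partition theorem of Matoušek (1992). Given $n$ points in $\mathbb R^r$, $r\ge2$, and an integer $2\le b<n$, the points can be partitioned into groups of size between $b$ and $2b$, each enclosed in a relatively open simplex. Every hyperplane crosses $O_r((n/b)^{1-1/r})$ of these simplices, where crossing means meeting without containing.

**Lemma 4.** *Let $G$ be a probability measure on $\mathbb R^r$, let $\mathcal H$ be a finite family of open halfspaces, and let $0<\delta<1$. There is a space of bounded functions, of dimension at most $C\delta^{-r}$, that contains for each $H\in\mathcal H$ a function $f_H$ with*
$$0\le f_H\le1_H,\qquad\int(1_H-f_H)\,dG\le\delta.$$

*Proof.* For $r=1$, apply Step 1 of Lemma 3 in both directions.

Let $r\ge2$. The halfspaces cut $\mathbb R^r$ into finitely many nonempty cells $A$. Choose a point $z_A$ in each. Move every boundary slightly into its halfspace, so that no membership of a $z_A$ changes and no $z_A$ lies on a boundary.

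For large $n$, place $n_A=1+\lfloor nG(A)\rfloor$ distinct points near $z_A$, on the same side of every moved boundary. There are between $n$ and $2n$ points in all. The partition theorem with $b=\lfloor n/m\rfloor$ gives $O(m)$ groups. The groups split by any one moved boundary contain $O(nm^{-1/r})$ points in total.

For each group, define a function whose value on $A$ is the fraction of the $n_A$ points that lie in this group. Let $f_H$ be the sum of these functions over the groups contained in the moved halfspace. Then $0\le f_H\le1_H$. Since $G(A)/n_A\le1/n$, the lost mass is $O(m^{-1/r})$. Take $m=\lceil C\delta^{-r}\rceil$. ∎

*Proof of the upper bound.* *Step 1 (coordinates).* We may assume that the span of the $W_x$ has dimension exactly $r+1$. Choose $x_0,\dots,x_r$ so that the absolute determinant of $W_{x_0},\dots,W_{x_r}$, in a fixed basis of the span, is at least half its supremum. By Cramer's rule,
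$$W_x=\sum_j\phi_j(x)W_{x_j},\qquad|\phi_j|\le2,\qquad\sum_j\phi_j=1.$$
Put $\lambda=\sum_jW_{x_j}$ and $g_j=dW_{x_j}/d\lambda$. Then $W_x\le2\lambda$, and $dW_x/d\lambda$ is an affine function of $(g_1,\dots,g_r)$. With $\alpha_k=\int\phi\,d\mu_k$, we have $\nu_k=(\alpha_k^\top g)\lambda$ and
$$p_k(x,y)=\frac{\phi(x)^\top g(y)}{\alpha_k^\top g(y)}.\tag{8}$$
The CMO is a contraction with range in $U=\operatorname{span}(1,\phi_1,\dots,\phi_r)$, so $p_k$ is square integrable. For this $U$,
$$\eta_k^2=\int\operatorname{dist}^2_{L^2(\nu_k)}\Big(\frac{dW_x}{d\nu_k},V\Big)\,\mu_k(dx).$$

*Step 2 (finitely many inputs).* On the full-measure set where $dW_x/d\nu_k$ exists and is square integrable, the integrand is a quadratic form in $\phi(x)$. By Carathéodory's theorem, some law on at most $C$ points $x_{k,i}$ of this set, with weights $w_{k,i}>0$, has the same first and second moments of $\phi$ as $\mu_k$. Replacing $\mu_k$ by this law changes neither $\nu_k$ nor $\eta_k^2$, for any $V$. Thus
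$$\eta_k^2=\sum_i\frac{\operatorname{dist}^2_{L^2(\nu_k)}(v_{k,i},V)}{w_{k,i}},\qquad v_{k,i}=w_{k,i}\frac{dW_{x_{k,i}}}{d\nu_k}\in[0,1].$$

*Step 3 (level sets).* By (8), each set $H_l=\{v_{k,i}>l\delta\}$ is, up to a $\nu_k$-null set, an open halfspace in $(g_1,\dots,g_r)$, or empty, or the whole space. Moreover,
$$0\le v_{k,i}-\delta\sum_{1\le l\le1/\delta}1_{H_l}\le\delta.$$
Apply Lemma 4 to all these halfspaces, for all $k$ and $i$, and to the image of $\lambda/(r+1)$. The function $f=\delta\sum_lf_{H_l}$ satisfies $0\le f\le v_{k,i}$ almost everywhere, and
$$\int(v_{k,i}-f)\,dW_{x_{k,i}}\le\delta+2(r+1)\delta.$$
The computation (5) gives $\eta_k^2\le C\delta$. Take $\delta=\varepsilon/C$. ∎

*Proof of the lower bound.* *Step 1 (tasks).* Let $\mathcal X=\{*\}\cup\mathbb S^{s-1}$, and let $\gamma$ be the standard Gaussian law on $\mathcal Y=\mathbb R^s$. Put
$$W_*=\gamma,\qquad W_x=(x\cdot y)^2\gamma.$$
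These measures span a space of dimension $1+s(s+1)/2\le r+1$.

Let $N=\lfloor1/(100\varepsilon)\rfloor\ge300$ and $\delta=1/N$. For $m\in[N]^{s-1}$, let $x_m$ be the unit vector proportional to $(1,\delta m)$. Task $m$ gives mass $\delta^2/(1+\delta^2)$ to $*$ and the rest to $x_m$.

The posterior of $*$ is $f(x_m\cdot y)$, where $f(z)=\delta^2/(\delta^2+z^2)$. Apply Lemma 1 to these two observed classes. Since $\nu_m\ge\mu_m(*)\gamma$,
$$\eta_m^2\ge\operatorname{dist}^2_{L^2(\gamma)}\big(f(x_m\cdot\,),V\big).$$

*Step 2 (high Hermite degrees).* Let $f_l$ be the coefficients of $f$ in the orthonormal Hermite basis. Since $f\ge1/2$ on $[-\delta,\delta]$, we have $\sum_lf_l^2\ge\delta/10$.

Let $Z,Z'$ be standard jointly Gaussian variables with correlation $\varrho\in(0,1)$. Their joint density is at most $1/(2\pi\sqrt{1-\varrho^2})$, and $\int f(z)\,dz=\pi\delta$. Therefore
$$\sum_l\varrho^lf_l^2=\mathbb Ef(Z)f(Z')\le\frac{\pi\delta^2}{2\sqrt{1-\varrho^2}}.$$
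Take $\ell=(N/200)^2\ge2$ and $\varrho=1-1/\ell$. Then $\varrho^l\ge1/4$ for $l<\ell$, and $1-\varrho^2\ge1/\ell$. It follows that
$$\sum_{l<\ell}f_l^2\le2\pi\delta^2\sqrt\ell\le\frac\delta{20},\qquad S:=\sum_{l\ge\ell}f_l^2\ge\frac\delta{20}\ge5\varepsilon.$$

*Step 3 (near orthogonality).* Let $\Pi$ project $L^2(\gamma)$ onto Hermite degrees at least $\ell$, and put $\varphi_m=\Pi f(x_m\cdot\,)$. The vectors $(1,\delta m)$ have squared norm at most $s$. By Lagrange's identity,
$$1-(x_m\cdot x_{m'})^2\ge\delta^2|m-m'|^2/s^2.$$
Hence
$$|\langle\varphi_m,\varphi_{m'}\rangle|=\Big|\sum_{l\ge\ell}f_l^2\,(x_m\cdot x_{m'})^l\Big|\le S\,e^{-c|m-m'|^2}.$$
Summing over $m'$ shows that the Gram matrix of the $\varphi_m$ has operator norm at most $CS$.

*Step 4 (conclusion).* The space $\Pi V$ has dimension at most $d+1$. The squared norms of the projections of the $\varphi_m$ onto it therefore sum to at most $C(d+1)S$. Since $\Pi$ does not increase distances,
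$$\frac1{N^{s-1}}\sum_m\eta_m^2\ge S\Big(1-\frac{C(d+1)}{N^{s-1}}\Big).$$
This exceeds $2\varepsilon$ unless $d+1>N^{s-1}/(2C)$. The construction uses $N^{s-1}\le K$ tasks, so the lower bound follows. ∎
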